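# What Do Heavy Tails Cost Diffusion? An Exact Reverse Dynamics and the Sharp Price of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed (HT) diffusion models replace Gaussian noise by Student-$t$ or $\alpha$-stable noise. We determine what this replacement costs in total variation, first for sampling and then for training.

For sampling, we show that the usual Gaussian reverse SDE becomes exact for an HT denoiser when it is run along a suitable random noise schedule. For every target distribution, its Kullback–Leibler error is bounded by the excess denoising loss, with no dimension factor. Polynomially many calls to an $L^1$-accurate denoiser also suffice.

For training, we consider denoising risk minimization on $n$ samples over a finite class. With Student-$t_\nu$ noise, $\nu>2$, the worst-case sampling error is $\sqrt d\,n^{-1/2+1/\nu}$ up to a logarithmic factor. With Gaussian noise it is $O(n^{-1/2})$ in every dimension. The lower bound holds for every weighting of the noise levels and every sampler. Finally, on a Student-$t$ scale family, matching the noise to the tail of the data gives the slowest rate.

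## 1 Introduction

*What does heavy-tailed noise cost?* A diffusion model learns to remove noise from corrupted data, and a sampler turns the learned denoiser into a generator. With Gaussian noise the second step is well understood. The excess denoising loss controls the sampling error under almost no assumption on the data (Song et al., 2021; Chen et al., 2023; Benton et al., 2024).

**Heavy-tailed models.** Applications to extreme events have motivated models built on $\alpha$-stable noise (Yoon et al., 2023; Shariatian et al., 2025) and on Student-$t$ noise (Pandey et al., 2025). An HT denoiser does not give the ordinary score, so the Gaussian theory does not apply.

Cherkaoui, Halconruy and Ocello (2026) argue that such models gain in initialization and lose in training, because errors accumulate along the reverse chain. As they point out, their bounds do not order the actual errors of the two kinds of model. Hammani and Boyer (2026) prove Wasserstein guarantees for stable models under regularity assumptions, and show that correct extreme quantiles require matched tails. Appendix A discusses further work.

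**Contributions.** We address the question these works leave open:

> *With the best sampler and the best weighting of the loss, how do HT and Gaussian diffusion compare?*

- *On the sampling side*, we construct an exact reverse dynamics for Student-$t$ and stable denoisers (Theorem 2.1). It has the same error bound as Gaussian diffusion and needs no assumption on the target. Its discretization has polynomial complexity (Theorem 2.2).
- *On the training side*, we prove upper and lower bounds that order the two models (Theorems 2.3 and 2.4). For Student-$t$ noise they match in $n$ and $d$, up to a logarithmic factor.
- *On a solvable benchmark*, we compute the convergence rate as a function of the tail indices of the data and of the noise (Theorem 3.1).

***Main insight.*** **The cost of heavy tails lies in the training objective.** An HT denoiser cannot tell a large data point from a large noise draw. Events of probability $1/n$ therefore receive a weight of order $d\,n^{2/\nu}$ in the loss, and their sampling fluctuations can decide how the bulk is fitted.

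## 2 Sampling error decomposition

We split the error into an **initialization error** and a **training error**. We first treat the denoiser as given, and then account for learning it.

**Notations.** The noise is $\xi=\sqrt A\,G$, where $G\sim\mathcal N(0,I_d)$ is independent of $A>0$. Its tail index is $\nu$. The function $\psi$ in the table is used in Section 2.1.

| Noise | Mixing variable | $\nu$ | $\psi(\lambda)$ |
|---|---|---|---|
| Gaussian | $A=1$ | $\infty$ | $\lambda$ |
| Student-$t$ | $A=\nu/\chi^2_\nu$ | $\nu>1$ | $\lambda+2\lambda^2/\nu$ |
| Isotropic stable | $\mathbb Ee^{-sA}=e^{-s^{\alpha/2}}$ | $\alpha\in(1,2)$ | $\Gamma(2(\lambda+1)/\alpha)/\Gamma(2\lambda/\alpha)$ |

The last two are the HT noises. For a target $P$ on $\mathbb R^d$ and $X\sim P$, let $P_\sigma$ be the law of $X+\sigma\xi$. We measure errors against the early-stopped target $P_{\sigma_0}$.

A *denoiser* is a map $D(\sigma,y)$ with values in $\mathbb R^d$, and $v_D=(y-D)/\sigma$ is its noise prediction. It is *regular* if it is continuous, and locally Lipschitz with at most linear growth in $y$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$. The posterior mean
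$$D_P(\sigma,y)=\mathbb E[X\mid X+\sigma\xi=y]$$
is regular for every $P$ (Lemma C.2). We write $v_P=v_{D_P}$.

We denote by $[v]_b$ the projection of $v$ on the centered ball of radius $b$. Unless stated otherwise, constants $c,C$ depend only on the law of $A$.

### 2.1 Sampling error of a given denoiser

**A random schedule.** Let $\eta$ be the Lévy process with $\mathbb Ee^{\lambda\eta_u}=e^{u\psi(\lambda)}$ for $\lambda\ge0$, and let $\kappa=\psi'(0)=\mathbb E[1/A]$. This process is chosen so that (Lemma C.1)
$$A\overset{\mathcal L}{=}\int_0^\infty e^{-\eta_u}\,du. \tag{1}$$
For each generated sample, draw a fresh schedule $\sigma_u=\sigma_0\exp(\kappa u-\eta_u/2)$. Then solve, from $u=T$ down to $u=0$,
$$Y_u=Y_T+\kappa\int_u^T\big(D(\sigma_r,Y_r)-Y_r\big)\,dr+\int_u^T\sigma_r\,dB_r, \tag{2}$$
where $B$ is an independent Brownian motion. Let $\widehat P_D$ be the law of $Y_0$ when $Y_T=\sigma_T\xi$.

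For Gaussian noise, (2) is the usual variance-exploding reverse SDE. For Student-$t$ noise, the dynamics changes in one respect: $\log\sigma_u$ is perturbed by a Brownian motion of variance $u/\nu$.

Define the weighting induced by the schedule, the excess loss and the initialization error:
$$w_T(d\sigma)=\frac{\kappa^2}{2\sigma^2}\int_0^T\mathbb P(\sigma_u\in d\sigma)\,du,$$
$$\mathcal E(D)=\int\|D-D_P\|^2_{L^2(P_\sigma)}\,w_T(d\sigma),\qquad \iota_T=\mathbb E\min\Big\{1,\frac{\sqrt\kappa\,|X|}{\sigma_T}\Big\}.$$

**Theorem 2.1 (Exact reverse dynamics).** Let $P$ be any probability measure on $\mathbb R^d$, and take any of the three noises. Start (2) from $Y_T=X+\sigma_T\xi$.

1. If $D=D_P$, then $Y_u$ has law $P_{\sigma_u}$ conditionally on $(\sigma_r)_{r\le u}$. In particular, $Y_0\sim P_{\sigma_0}$.
2. For every regular $D$, $\mathrm{KL}(P_{\sigma_0}\,\|\,\mathcal L(Y_0))\le\mathcal E(D)$.

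Consequently,
$$\mathrm{TV}(P_{\sigma_0},\widehat P_D)\le\underbrace{\sqrt{\mathcal E(D)/2}}_{\text{training error}}+\underbrace{\iota_T}_{\text{initialization error}}. \tag{3}$$

Both terms behave as in the Gaussian case. For Student-$t$ noise, $\log\sigma_u$ is a Brownian motion with drift $1/2$, so its expected occupation density is at most $2$. Hence $w_T(d\sigma)\le\sigma^{-3}d\sigma$. This is the Gaussian likelihood weighting, with the same constant for all $\nu$ and $d$.

For $s\in(0,1]$, the initialization error satisfies
$$\iota_T\le\mathbb E\big(\sqrt\kappa\,|X|/\sigma_0\big)^s\,e^{-T(\kappa s-\psi(s/2))}.$$
The rate $\kappa s-\psi(s/2)$ is positive for small $s$. For $\nu\ge2$, Gaussian noise included, taking $s=1$ gives $\iota_T\le e^{-T/4}\,\mathbb E|X|/\sigma_0$.

**Finitely many calls.** Under stable noise a squared error may be infinite, so we give the discrete guarantee in $L^1$. Let $h=T/N$ and $u_j=jh$. Start from $Y_T=\sigma_T\xi$ and iterate
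$$Y_{u_{j-1}}=Y_{u_j}-\kappa\,[v_D(\sigma_{u_j},Y_{u_j})]_b\int_{u_{j-1}}^{u_j}\sigma_r\,dr+\Big(\int_{u_{j-1}}^{u_j}\sigma_r^2\,dr\Big)^{1/2}G_j, \tag{4}$$
with independent standard Gaussian vectors $G_j$. This uses $N$ denoiser calls. The two scalar integrals involve only the schedule, and we take them as exact. Set
$$\varepsilon_1=\frac1N\sum_{j=1}^N\mathbb E\,|v_D-v_P|(\sigma_{u_j},X+\sigma_{u_j}\xi).$$

**Theorem 2.2 (Polynomial complexity).** Take an HT noise, any $P$ and any measurable $D$. If $T\ge1$, $b\ge4$ and $h\le d^{-4}$, the output of (4) satisfies
$$\mathrm{TV}(P_{\sigma_0},\mathcal L(Y_0))\le\iota_T+CT\Big(\frac{d^5}{b}+\frac{d^{1+\nu/2}}{b^{\nu-1}}\Big)+C\sqrt{bT\big(\varepsilon_1+d^{3/2}h^{(1-1/\nu)/4}\big)}.$$

Thus an error $\iota_T+\varepsilon$ is reached with $b$, $N$ and $1/\varepsilon_1$ polynomial in $dT/\varepsilon$.

### 2.2 Sampling error of a trained denoiser

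**The training objective.** Given i.i.d. data $X_1,\dots,X_n\sim P$, a class $\mathcal F$ of denoisers, a weighting $w$ and losses $\rho_\sigma$, training returns
$$\widehat D\in\arg\min_{D\in\mathcal F}\frac1n\sum_{i=1}^n\ell_D(X_i),\qquad \ell_D(x)=\int\mathbb E\,\rho_\sigma\big(|D(\sigma,x+\sigma\xi)-x|\big)\,w(d\sigma). \tag{5}$$
The noise is integrated out exactly, so no Monte Carlo error enters the results below.

**Theorem 2.3 (Upper bounds).** Let $P$ be arbitrary, and let $\mathcal F$ contain at most $M$ regular denoisers, where $M\ge2$. Train with the squared loss and $w=w_T$, and put $\mathcal E_*=\min_{D\in\mathcal F}\mathcal E(D)$.

1. For Gaussian noise,
$$\mathbb E\,\mathrm{TV}(P_{\sigma_0},\widehat P_{\widehat D})\le\sqrt{\mathcal E_*+\frac{2\log M}{n}}+\iota_T.$$
2. For Student-$t$ noise with $\nu>2$, define $\widetilde D$ by $v_{\widetilde D}=[v_{\widehat D}]_b$, with $b=\sqrt d\,(n/\log M)^{1/\nu}$. Then
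$$\mathbb E\,\mathrm{TV}(P_{\sigma_0},\widehat P_{\widetilde D})\le\sqrt{6\,\mathcal E_*+CTd\Big(\frac{\log M}{n}\Big)^{1-2/\nu}}+\iota_T.$$

The approximation terms agree up to a constant. The estimation terms differ in both $d$ and $n$.

**A matching lower bound.** This difference cannot be removed by changing the weighting or the sampler.

**Assumption 2.1 (Loss and weighting).** There is $q\in[1,2]$ such that, for every $\sigma$, the ratio $\rho_\sigma(r)/r^q$ is nondecreasing and $\rho_\sigma(r)/r^2$ is nonincreasing. We normalize $\rho_\sigma(0)=0$ and $\rho_\sigma(1)=1$, and assume
$$W:=\int\min\{1,\sigma^\nu\}\,w(d\sigma)\in(0,\infty).$$

This covers the squared loss and Huber losses. It also covers the unsquared norm, which is the objective of Shariatian et al. (2025) when its inner expectation is replaced by a single draw.

Let $D_P^\rho(\sigma,y)$ be a measurable minimizer of $a\mapsto\mathbb E[\rho_\sigma(|X-a|)\mid X+\sigma\xi=y]$. This is the ideal denoiser for the chosen loss.

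**Theorem 2.4 (Lower bound).** Take an HT noise and suppose that Assumption 2.1 holds. There are $c>0$ and $n_0$, depending only on $q$ and the law of $A$, with the following property. For all $d\ge1$ and $n\ge n_0$, there are laws $P,Q$ such that:

1. for all $\sigma_0\in[0,1]$,
$$\mathrm{TV}(P_{\sigma_0},Q_{\sigma_0})\ge c\min\big\{1,\ d^{q/4}\,n^{-(1-q/\nu)/2}\big\};$$
2. training on $\mathcal F=\{D_P^\rho,D_Q^\rho\}$ returns $D_Q^\rho$ with probability at least $1/2$, whether the data come from $P$ or from $Q$.

If $q=2$, both laws satisfy $\mathbb E|X|\le2\sqrt d$.

Any sampler applied to $D_Q^\rho$ misses one of the two targets by at least half this distance.

### 2.3 Ordering the two models

Fix $M\ge2$, $\sigma_0\in(0,1]$ and the squared loss. Let $\mathfrak R_n$ be the worst-case expected TV error between $P_{\sigma_0}$ and the generated law, minimized over weightings as in Assumption 2.1 and over samplers. The worst case is over targets with $\mathbb E|X|\le2\sqrt d$, and classes of at most $M$ regular denoisers containing $D_P$. A sampler is any rule that sees the data only through $\widehat D$.

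**Corollary 2.5.** For all $d\ge1$ and $n\ge n_0$:

| Noise | Worst-case error |
|---|---|
| Gaussian | $\mathfrak R_n\le\sqrt{2\log M/n}$ |
| Student-$t$, $\nu>2$ | $c\min\{1,\sqrt d\,n^{-\frac12+\frac1\nu}\}\le\mathfrak R_n\le C\sqrt{d\log(2nd/\sigma_0)}\,\big(\tfrac{\log M}{n}\big)^{\frac12-\frac1\nu}$ |
| Stable, or Student-$t$ with $\nu\le2$ | $\mathfrak R_n\ge c$ |

The lower bounds follow from Theorem 2.4. The upper bounds follow from Theorem 2.3, with $T\to\infty$ in the first row and $T=4\log(2n\sqrt d/\sigma_0)$ in the second.

For fixed $M$, accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-2})$ samples with Gaussian noise. With Student-$t$ noise it costs $(d/\varepsilon^2)^{\nu/(\nu-2)}$, up to logarithms. At $\nu=2.2$, the value benchmarked by Cherkaoui et al. (2026), this exponent is $11$. With $\alpha=1.8$ and the unsquared loss, Theorem 2.4 still forces an error of order $\min\{1,d^{1/4}n^{-2/9}\}$.

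**Scope of the comparison.** The lower bound concerns the objective (5) and is a worst case over classes. It does not rule out other objectives, or good behavior for a particular architecture. We do not claim sharpness in $M$, for losses with $q<2$, or for the exponents in Theorem 2.2.

## 3 A solvable benchmark

The laws in Theorem 2.4 depend on $n$. The slowdown also occurs in a fixed and familiar model.

Let $P^\theta$ be the law of $\theta X_0$, where $X_0$ is a standard multivariate Student-$t$ vector with $\gamma>1$ degrees of freedom. The data come from $P^1$, and $\mathcal F=\{D_{P^\theta}:\theta\in[1/2,2]\}$. Train with the squared loss and any nonzero finite $w$ with compact support in $(0,\infty)$. Call the resulting parameter $\widehat\theta_n$.

**Theorem 3.1 (Rate as a function of the two tails).** Fix $d$, and use Gaussian noise or Student-$t$ noise with $\nu>2$. Put
$$\beta=2-(\gamma-\nu)_+-2(\nu-\gamma)_+.$$

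1. If $\beta<\gamma/2$, which includes Gaussian noise, then $\sqrt n\,(\widehat\theta_n-1)$ is asymptotically normal.
2. If $\beta>\gamma/2$, then $n^{1-\beta/\gamma}(\widehat\theta_n-1)$ converges to a nondegenerate stable law of index $\gamma/\beta\in(1,2)$.

Since $\mathrm{TV}(P^\theta,P^1)\asymp|\theta-1|$, these are also the rates of the fitted law. The exponent $\beta$ is largest exactly at $\nu=\gamma$. For $2<\gamma<4$, **matching the tails gives the slowest rate among all $\nu\in(2,\infty]$**. For example, when $\gamma=3$:

| $\nu$ | $2.2$ | $2.75$ | $\mathbf 3$ | $3.125$ | $4$ | $\infty$ |
|---|---|---|---|---|---|---|
| Rate | $n^{-1/2}$ | $n^{-5/12}$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/2}$ | $n^{-1/2}$ |

## 4 Conclusion

An accurate HT denoiser yields the same sampling guarantee as an accurate Gaussian one, once the schedule is randomized. Learning that denoiser by risk minimization is polynomially more expensive in the worst case. This confirms that training is the bottleneck, as Cherkaoui et al. (2026) proposed, and shows that the bottleneck is present for every reverse chain.

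Total variation does not detect the extreme-quantile benefit found by Hammani and Boyer (2026). It remains open whether another objective can keep that benefit and attain the dimension-free Gaussian rate.

## Appendix A. Related work

**Heavy-tailed samplers.** Popov et al. (2025) construct reverse SDEs with exact marginals, driven by stable jumps. Hammani and Boyer (2026) bound their Wasserstein error for compactly supported targets and for power-law targets of tail index at least $1+\alpha$. They assume time regularity of the score and measure its error along the sampler's own trajectory. They also show that Brownian initialization errors decay exponentially. Theorems 2.1 and 2.2 cover every target, including tail-matched ones, and measure the error on noised data.

Ren et al. (2025) obtain KL bounds for Lévy-type models by learning the reverse jump kernel. Yang et al. (2026) and Jiao et al. (2026) show the mixing variable to the network, which makes the regression conditionally Gaussian. Our denoiser sees only $(\sigma,y)$.

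**Borrowed ideas.** For Student-$t$ noise, (1) is the identity of Dufresne (1990). Replacing a drift by its conditional expectation is the idea of Gyöngy (1986). The Girsanov step follows Song et al. (2021) and Chen et al. (2023).

The Gaussian half of Theorem 2.3 serves as a baseline. It combines the link between denoising and likelihood (Song et al., 2021; Chewi et al., 2025) with the standard Hellinger analysis of maximum likelihood (Zhang, 2006). Slow rates for least squares with heavy-tailed errors are known (Han and Wellner, 2019). They do not give Theorem 2.4, because the noise in (5) has been averaged out.

## Appendix B. Proofs

### B.1 Proof of Theorem 2.1

Let $\mathcal G_u$ be the usual filtration of $(\eta_r,B_r)_{r\le u}$.

**An oracle process.** Let $\bar Y$ solve (2) from $X+\sigma_T\xi$, with $D$ replaced by the data point $X$. The equation is linear, and gives
$$\frac{\bar Y_u-X}{\sigma_u}=e^{-(\eta_T-\eta_u)/2}\,\xi+\int_u^Te^{-(\eta_r-\eta_u)/2}\,dB_r.$$
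The right side is independent of $(X,\mathcal G_u)$. Given $(A,\eta)$, it is a centered isotropic Gaussian vector of variance
$$e^{-(\eta_T-\eta_u)}A+\int_u^Te^{-(\eta_r-\eta_u)}\,dr.$$
Splitting the integral in (1) at time $T-u$ shows that this variance has the law of $A$. Therefore,
$$\text{given }\mathcal G_u,\qquad (X,\bar Y_u)\overset{\mathcal L}{=}(X,X+\sigma_u\xi). \tag{6}$$

**Removing the oracle.** Suppose first that $P$ has compact support. Let $\Psi_u(y)$ be the value at time $0$ of the dynamics (2), with $D=D_P$, started from $y$ at time $u$. The map $\Psi_u$ is $\mathcal G_u$-measurable.

Let $\tau$ be the minimum of $T$ and the first exit time of $\sigma_u$ from $(1/L,L)$. By Lemma C.2(c) and Grönwall's inequality, $\nabla\Psi_u$ is bounded by a deterministic constant on $\{u<\tau\}$.

Adding $\int_0^u\sigma_r\,dB_r$ to $Y_u$ and to $\bar Y_u$ turns both equations into ordinary differential equations. For $\varphi\in C_b^1$, the variation-of-constants formula then gives, path by path,
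$$\varphi(\Psi_\tau(\bar Y_\tau))-\varphi(\bar Y_0)=\kappa\int_0^T\mathbf 1_{u<\tau}\big\langle\nabla(\varphi\circ\Psi_u)(\bar Y_u),\ D_P(\sigma_u,\bar Y_u)-X\big\rangle\,du.$$
The integrand is bounded. By (6), it has mean zero given $(\mathcal G_u,\bar Y_u)$. Take expectations and let $L\to\infty$. Since $\Psi_T(\bar Y_T)=Y_0$, we get $\mathbb E\varphi(Y_0)=\mathbb E\varphi(\bar Y_0)$. Hence $Y_0\sim P_{\sigma_0}$.

For general $P$, apply this to $X\mathbf 1_{|X|\le j}$. As $j\to\infty$, the initial values eventually coincide, and the denoisers converge locally uniformly by Lemma C.2(c). The solutions therefore converge path by path, and the identity in law passes to the limit.

The claim at time $u$ follows by conditioning on $\mathcal G_u$ and applying the result on $[u,T]$.

**The error bound.** Given the schedule, Girsanov's theorem bounds the KL divergence between the path laws for $D_P$ and $D$. Averaging over the schedule gives the bound
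$$\frac{\kappa^2}2\int_0^T\mathbb E\big[\sigma_u^{-2}\,|D-D_P|^2(\sigma_u,Y_u)\big]\,du,$$
where $Y$ is the exact process. By part 1, this equals $\mathcal E(D)$. Data processing proves part 2.

Conditioning on $A$ shows that $\mathrm{TV}(\mathcal L(x+\sigma\xi),\mathcal L(\sigma\xi))\le\sqrt\kappa\,|x|/\sigma$. Changing the initialization thus costs at most $\iota_T$. Pinsker's inequality gives (3). ∎

### B.2 Proof of Theorem 2.2

Let $Y$ be the exact process. Let $v_u$ and $m_u$ be the values at $(\sigma_u,Y_u)$ of $v_P$ and of the function $m$ from Lemma C.2(b), so that $|v_u|\le m_u$.

Theorem 2.1, Jensen's inequality and Lemma C.2(a) give $\mathbb E(m_u-r)_+\le Cd^{\nu/2}r^{1-\nu}$. Hence, for every $r>0$ and every event $F$,
$$\mathbb E[m_u;\,m_u\ge r]\le Cd^{\nu/2}r^{1-\nu},\qquad \mathbb E[m_u;F]\le C\sqrt d\,\mathbb P(F)^{1-1/\nu}. \tag{7}$$

**Continuity in mean.** For $u<u'\le u+h$, put $\delta=|Y_{u'}-Y_u|/\sigma_u+|\log(\sigma_{u'}/\sigma_u)|$. Let $s\le1$. By Doob's inequality, $\log\sigma$ moves by more than $s/3$ on $[u,u']$ with probability at most $Ch/s^2$. On the complementary event, apply Markov's inequality to the drift and Chebyshev's inequality to the Brownian integral. This gives $\mathbb P(\delta>s)\le Cdh/s^2$.

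Take $s=h^{1/4}\le1/d$. Use Lemma C.2(b) on $\{\delta\le s\}$ and (7) on its complement:
$$\mathbb E|v_u-v_{u'}|\le Cd^{3/2}h^{1/4}+C\sqrt d\,(d\sqrt h)^{1-1/\nu}\le Cd^{3/2}h^{(1-1/\nu)/4}. \tag{8}$$

**A maximal inequality.** Divide $[0,T]$ into equal cells of length $\Delta\in[1/(2db),1/(db)]$. Call an interval with endpoint $u$ *calm* if every $r$ in it satisfies
$$|\log(\sigma_r/\sigma_u)|\le\frac1{4d},\qquad\Big|\int_u^r\sigma\,dB\Big|\le\frac{\sigma_u}{4d}.$$
We claim that, outside an event of probability $CTd^6\Delta$, every $u$ is an endpoint of a calm interval of length $\Delta$ in $[0,T]$.

Suppose the first condition fails on both sides of some $u$. Then, within three consecutive cells, $\log\sigma$ makes two successive moves larger than $1/(8d)$. By the strong Markov property, this has probability at most $(Cd^2\Delta)^2$ for each triple of cells. Points within $\Delta$ of an end of $[0,T]$ cost a further $Cd^2\Delta$.

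For the second condition, fix the schedule and consider the martingales
$$M^j=e^{-j}\int\sigma\,\mathbf 1_{|\log\sigma-j|\le1}\,dB,\qquad j\in\mathbb Z.$$
It suffices that each oscillates by at most $1/(16d)$ on each cell, as one sees by taking $j$ nearest to $\log\sigma_u$. On one cell, Doob's inequality shows that the fourth moments of these oscillations sum over $j$ to at most $Cd^2\Delta^2$. A union bound proves the claim.

Now suppose that $m_u>b$ and that $u$ has a calm interval. Move along it until it ends, or until $\kappa\int(\sigma_r/\sigma_u)m_r\,dr$ reaches $1/(2d)$. Up to that point $\delta\le1/d$, so $m_r\ge cb$ by Lemma C.2(b). In either case,
$$\int_0^Tm_r\mathbf 1_{m_r\ge cb}\,dr\ge c'/d.$$
Markov's inequality and (7) give
$$\mathbb P\Big(\sup_um_u>b\Big)\le CT\big(d^5/b+d^{1+\nu/2}b^{1-\nu}\big). \tag{9}$$

**Final bound.** At a cost $\iota_T$, start (4) from $X+\sigma_T\xi$, and interpolate it with its frozen drift. Consider the process that follows the exact dynamics until $m_u$ first exceeds $b$, and the frozen dynamics afterwards. It differs from $Y$ with probability at most (9).

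By Girsanov's theorem, its KL divergence from the interpolated scheme is at most
$$\kappa^2b\sum_j\int_{u_{j-1}}^{u_j}\mathbb E\,|v_u-v_D(\sigma_{u_j},Y_{u_j})|\,du.$$
Here we used $|v-[v']_b|^2\le2b\,|v-v'|$ for $|v|\le b$. Now apply (8) and Pinsker's inequality. ∎

### B.3 Proof of Theorem 2.3

Write $\mathbb P_n$ for the empirical mean. We use the following consequence of Jensen's inequality: if $\mathbb Ee^{Z_D}\le1$ for all $D\in\mathcal F$, then $\mathbb EZ_{\widehat D}\le\log M$. Also, by the definition of $\widehat D$,
$$\mathbb E\,\mathbb P_n(\ell_{\widehat D}-\ell_{D_P})\le\mathcal E_*. \tag{10}$$

**Gaussian noise.** Here $\bar Y_u-X$ is a Brownian motion read at time $\sigma_u^2$. By time reversal, the path law $\Pi$ of $\bar Y$ is that of the exact sampler. Let $\Pi_D$ be the path law of (2) with the same initial law. The two are equivalent, because the drifts have linear growth.

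Girsanov's formula gives
$$\mathbb E\Big[\log\frac{d\Pi_D}{d\Pi}(\bar Y)\,\Big|\,X\Big]=\int_0^T\frac{\mathbb E\big[\langle D-D_P,X-D_P\rangle-\frac12|D-D_P|^2\mid X\big]}{\sigma_u^2}\,du=(\ell_{D_P}-\ell_D)(X).$$
Let $H_D=1-\int\sqrt{d\Pi_D\,d\Pi}$. By Jensen's inequality, $\mathbb Ee^{-(\ell_D-\ell_{D_P})(X)/2}\le1-H_D$.

Take $Z_D=nH_D-\frac n2\mathbb P_n(\ell_D-\ell_{D_P})$. With (10), this yields $\mathbb EH_{\widehat D}\le\mathcal E_*/2+\log M/n$. Conclude with $\mathrm{TV}^2\le2H_D$ and the change of initialization.

**Student-$t$ noise.** Evaluate all functions at $(\sigma_U,X+\sigma_U\xi)$, with $U$ uniform on $[0,T]$. Put $e=v_D-v_P$ and $\zeta=v_P-\xi$. Then
$$\mathcal E(D)=\tfrac T2\,\mathbb E|e|^2,\qquad(\ell_D-\ell_{D_P})(X)=\tfrac T2\,\mathbb E\big[|e+\zeta|^2-|\zeta|^2\mid X\big].$$
Let $a=2b$, $\bar e=\min\{|e|,a\}$ and $J=|\zeta|^2\mathbf 1_{|\zeta|>a/3}$, and define
$$V=\tfrac13\bar e^2+2\langle e,\zeta\rangle\,\mathbf 1_{|e|\le a,\ |\zeta|\le a/3}.$$
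We have
$$|e+\zeta|^2-|\zeta|^2\ge V-6J. \tag{11}$$
If $|e|\le a$, this follows from $2a|\zeta|\le6|\zeta|^2$ on $\{|\zeta|>a/3\}$. If $|e|>a$, the left side is at least $a^2/3$ when $|\zeta|\le a/3$, and at least $-|\zeta|^2\ge a^2/3-4J$ otherwise.

Put $g_D=\mathbb E\bar e^2$ and $V_D(x)=\mathbb E[V\mid X=x]$. Since $|V|\le a\bar e$, we have $|V_D|\le a^2$ and $\mathbb EV_D^2\le a^2g_D$. Since $\zeta$ is centered given the input of the denoiser, $\mathbb EV_D\ge g_D/3-6\,\mathbb EJ$.

With $\lambda=1/(6a^2)$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives
$$\mathbb Ee^{-\lambda V_D(X)}\le e^{-\lambda(g_D/6-6\mathbb EJ)}.$$
Take $Z_D=n\lambda(g_D/6-6\,\mathbb EJ-\mathbb P_nV_D)$. By (10) and (11),
$$\mathbb Eg_{\widehat D}\le\frac{12\,\mathcal E_*}{T}+72\,\mathbb EJ+\frac{36a^2\log M}{n}.$$

Finally, $|[v_D]_b-v_P|^2\le2\bar e^2+2(|v_P|^2-b^2)_+$, and $J\le2(|\zeta|^2-a^2/18)_+$. For convex $\Phi$, Jensen's inequality and the symmetry of $\xi$ give $\mathbb E\Phi(v_P)\le\mathbb E\Phi(\xi)$ and $\mathbb E\Phi(\zeta)\le\mathbb E\Phi(2\xi)$. So, by Lemma C.2(a),
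$$\mathbb EJ+\mathbb E(|v_P|^2-b^2)_+\le Cd^{\nu/2}b^{2-\nu}.$$
Our choice of $b$ gives $\mathbb E\,\mathcal E(\widetilde D)\le12\,\mathcal E_*+CTd(\log M/n)^{1-2/\nu}$. Apply (3). ∎

### B.4 Proof of Theorem 2.4

Constants here may depend on $q$. In the first two steps they do not depend on the large constant $K$, which is fixed at the end of the second step.

**Construction.** Let $e_1$ be the first basis vector, and let $Q^\pi=(1-\pi)\delta_0+\pi\delta_{e_1}$. Set
$$p=\frac1{4n},\qquad\gamma=\min\Big\{q,\frac{1+\nu}2\Big\},\qquad s_0=(K/p)^{2/\nu}.$$
Let $S=0$ with probability $1-p$, and let $\mathbb P(S>s)=p(s/s_0)^{-\gamma/2}$ for $s\ge s_0$. For $\pi\in[1/4,3/4]$, let $P$ be the law of $X=Z+\sqrt S\,G'$. Here $Z\sim Q^\pi$, $S$ and $G'\sim\mathcal N(0,I_d)$ are independent.

Fix a level $\sigma$ and define
$$\lambda=\max\{1,\sigma^{\nu/(\nu-\gamma)}\},\quad t=2s_0\lambda^2,\quad R=\frac{\sqrt{dt}}4,\quad\mu_1=\Big(\frac{\sigma^2}{t}\Big)^{\nu/2},\quad\mu_2=p\lambda^{-\gamma}.$$
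For large $K$ we have $R\ge8$. Moreover,
$$\mu_1=2^{-\nu/2}K^{-1}\mu_2\min\{1,\sigma^\nu\}\le\mu_2/K. \tag{12}$$

**Large noise is mistaken for data.** Let $Y=X+\sigma\xi$, and let $F=\{\sigma^2A\in[t,2t]\}$. By Lemma C.2(a), $\mathbb P(F)\ge c\mu_1$, and the density of $\sigma^2A$ on $[t,2t]$ is at most $C\mu_1/t$.

The density of $S$ on $[t/2,2t]$ is at least $c\mu_2/t$, and $\mathbb P(\sigma^2A\le t/2)\ge1/2$ for large $K$. So the density of $S+\sigma^2A$ on $[t,2t]$ is at least $c\mu_2/t$. Comparing the two Gaussian mixtures gives, for $z\in\{0,e_1\}$ and every $\phi\ge0$,
$$\mathbb E[\phi(z+\sigma\xi);F]\le C\frac{\mu_1}{\mu_2}\,\mathbb E\phi(Y). \tag{13}$$

Take $\phi(y)=\mathbb E[|X-y|\mid Y=y]\,\mathbf 1_{|y|\ge R}$. Then
$$\mathbb E\phi(Y)\le\mathbb E[\sigma|\xi|;\ \sigma|\xi|\ge R/2]+\sigma\,\mathbb E|\xi|\ \mathbb P(|X|\ge R/2).$$
We have $\sigma\sqrt d=4R\mu_1^{1/\nu}$ and $\mathbb P(|X|\ge R/2)\le C\mu_2$. Therefore
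$$\mathbb E\phi(Y)\le CR\mu_1+CR\mu_1^{1/\nu}\mu_2\le CR\mu_2K^{-1/\nu}.$$
By (13) and Markov's inequality, $\mathbb P(F,\ \phi(z+\sigma\xi)>R/32)\le CK^{-1/\nu}\mu_1$.

On $F\cap\{|G|^2\ge d/4\}$ we have $|z+\sigma\xi|\ge R$. The Paley–Zygmund inequality gives $\mathbb P(|G|^2\ge d/4)\ge3/16$. We can thus fix $K$ so large that $\Omega_\sigma=\{y:|y|\ge R,\ \phi(y)\le R/32\}$ satisfies
$$\mathbb P(z+\sigma\xi\in\Omega_\sigma)\ge c\mu_1,\qquad z\in\{0,e_1\}. \tag{14}$$

**The ideal denoiser follows the observation.** Fix $y\in\Omega_\sigma$ and a point $a$ with $h=|a-y|>R/2$. Put $r=|X-y|$, whose posterior mean is at most $h/16$. Write $\rho=\rho_\sigma$.

If $r\le h/4$, Assumption 2.1 gives
$$\rho(|X-a|)-\rho(r)\ge\rho(3h/4)-\rho(h/4)\ge\tfrac5{16}\rho(h).$$
For every $r$, the same difference is at least $-2\rho(h)r/h$. For $r\le h$, this follows from $\rho(r)\le\rho(h)r/h$. For $r>h$, it follows from $\rho(r-h)\ge(1-h/r)^2\rho(r)$ and $\rho(r)\le\rho(h)r^2/h^2$.

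The posterior mean of the difference is thus at least $(\frac5{16}\cdot\frac34-\frac18)\rho(h)>0$, so $a$ is not a minimizer. Hence
$$|D_P^\rho(\sigma,y)-z|\ge R/4\qquad\text{for }y\in\Omega_\sigma,\ z\in\{0,e_1\}.$$

For $f\in[0,1]$, let $L_f(D)=(1-f)\ell_D(0)+f\ell_D(e_1)$ and $\mathcal R(f)=\inf_DL_f(D)$. Replacing $D_P^\rho$ by $0$ on $\Omega_\sigma$ saves at least $(R/4)^q-1\ge cR^q$ there, for both values of $z$.

Put $\Lambda=d^{q/2}n^{-1+q/\nu}$. By (12) and $\gamma\le q$, we have $\mu_1R^q\ge c\Lambda\min\{1,\sigma^\nu\}$. Integrating the savings with (14) gives
$$L_f(D_P^\rho)\ge\mathcal R(f)+c_1\Lambda W\qquad\text{for all }f\in[0,1], \tag{15}$$
where $c_1$ does not depend on $\pi$.

**An error in the bulk is cheaper.** Rounding $y$ to the nearer of $0$ and $e_1$ errs with probability at most $C\min\{1,\sigma^\nu\}$. So $\mathcal R\le C_1W$.

Write $D^f=D_{Q^f}^\rho$, which attains $\mathcal R(f)$. The function $\mathcal R$ is concave, and $\Delta(f)=\ell_{D^f}(e_1)-\ell_{D^f}(0)$ is a supergradient at $f$. On $[1/4,3/4]$, $\Delta$ is nonincreasing and bounded in absolute value by $4C_1W$.

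Divide $[1/4,3/4]$ into equal intervals of length $\varepsilon\asymp\min\{1,\sqrt\Lambda\}$, with $16C_1\varepsilon^2<c_1\Lambda$. On one of them, say $I$, the function $\Delta$ varies by at most $16C_1W\varepsilon$. For $f,f'\in I$,
$$L_f(D^{f'})-\mathcal R(f)\le|f-f'|\,|\Delta(f)-\Delta(f')|<c_1\Lambda W. \tag{16}$$

**Final bound.** Let $\pi$ and $\pi'$ be the two trisection points of $I$. Build $P$ with $\pi$, and let $Q=Q^{\pi'}$.

Suppose that all data points lie in $\{0,e_1\}$ and that the frequency of $e_1$ lies in $I$. By (15) and (16), $D_Q^\rho$ is then the unique empirical minimizer. Under either law, Chebyshev's inequality shows that this event has probability at least
$$(1-p)^n\Big(1-\frac9{4n\varepsilon^2}\Big).$$
This is at least $1/2$ for $n\ge n_0$, because $n\varepsilon^2\ge c\min\{n,n^{q/\nu}\}$.

Testing on the half-space $\{y_1>1/2\}$ gives, for $\sigma_0\le1$ and $n\ge n_0$,
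$$\mathrm{TV}(P_{\sigma_0},Q_{\sigma_0})\ge\frac\varepsilon3\,\mathbb P(|\xi_1|<1/2)-p\ge c\varepsilon.$$
If $q=2$, then $\gamma>1$, and $\mathbb E|X|\le1+C\sqrt d\,p^{1-1/\nu}\le2\sqrt d$ for $n\ge n_0$. ∎

### B.5 Proof of Theorem 3.1

Constants here may depend on $d,\gamma,\nu$ and $w$. Write $D_\theta=D_{P^\theta}$ and $\ell_\theta=\ell_{D_\theta}$, use primes for derivatives in $\theta$, and put $\langle x\rangle=1+|x|$.

Let $f$ be the density of $P^\theta$, and let $k_\sigma$ be that of $\sigma\xi$. The score
$$s(x)=\partial_\theta\log f(x)=\frac1\theta\Big(-d+\frac{(d+\gamma)|x|^2}{\gamma\theta^2+|x|^2}\Big)$$
and its derivative $s'$ are bounded. Moreover, $s$ increases strictly with $|x|$, to the limit $\gamma/\theta$. Under the posterior given $y$,
$$D_\theta'=\operatorname{Cov}(X,s),\qquad D_\theta''=\operatorname{Cov}\big(X,\ s'+(s-\mathbb Es)^2\big). \tag{17}$$

**The posterior far from the origin.** Take Student-$t$ noise. Let $E=\{x:|x|>|y-x|\}$, and let $\omega$ be its posterior probability.

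Off $E$, the ratio $k_\sigma(y-x)/k_\sigma(y)$ is bounded, and tends to $1$ for fixed $x$ as $|y|\to\infty$. On $E$, the same holds for $f(x)/f(y)$, with $y-x$ fixed. Dominated convergence gives three facts:

- $\omega/(1-\omega)\sim f(y)/k_\sigma(y)\sim c(\theta,\sigma)\,|y|^{\nu-\gamma}$;
- the posterior mean of $|X-y\mathbf 1_E|$ is bounded, since $\gamma,\nu>1$;
- the posterior mean of $s$ tends to $0$ off $E$, and to $\gamma/\theta$ on $E$.

The corresponding bounds are uniform in $\theta$ and in $\sigma\in\operatorname{supp}w$. With (17), we obtain
$$y-D_\theta=(1-\omega)y+O(1),\qquad D_\theta'=\big(\gamma/\theta+o(1)\big)\,\omega(1-\omega)\,y+O(1), \tag{18}$$
and $|D_\theta'|+|D_\theta''|\le C\big(1+\omega(1-\omega)|y|\big)$.

Put $\beta_1=(1-(\nu-\gamma)_+)_+$ and $\beta_2=(1-|\nu-\gamma|)_+\le\beta_1$. Then
$$|y-D_\theta|\le C\langle y\rangle^{\beta_1},\qquad|D_\theta'|+|D_\theta''|\le C\langle y\rangle^{\beta_2}.$$
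For Gaussian noise these bounds hold with $\beta_1=\beta_2=0$. Indeed, $f(y-z)/f(y)$ lies between $c\langle z\rangle^{-d-\gamma}$ and $C\langle z\rangle^{d+\gamma}$, so $|y-X|$ has bounded posterior mean.

Since $\mathbb E|\xi|^2<\infty$, we may differentiate under the integral in (5). This gives
$$|\ell_\theta'(x)|+|\ell_\theta''(x)|\le C\langle x\rangle^{\beta_1+\beta_2}. \tag{19}$$
If $|\nu-\gamma|<1$, then $\beta_1+\beta_2=\beta$, and $\beta<\gamma$ because $\nu>2$. Otherwise, $\beta\le\beta_1+\beta_2<\gamma/2$. In both cases the right side of (19) is integrable under $P^1$.

**Linearization.** The divergence of $D_\theta(\sigma,\cdot)$ at the origin is the posterior mean of $(d+\nu)|X|^2/(\nu\sigma^2+|X|^2)$, or of $|X|^2/\sigma^2$ for Gaussian noise. Its derivative in $\theta$ is the covariance of two strictly increasing functions of $|X|$, hence positive. So $D_\theta\ne D_1$ for $\theta\ne1$, and $D_1'\not\equiv0$, at every level.

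Therefore $\mathbb E(\ell_\theta-\ell_1)=\int\|D_\theta-D_1\|^2_{L^2(P^1_\sigma)}\,w(d\sigma)$ vanishes only at $\theta=1$. Conditioning on the noisy observation also gives
$$\mathbb E\ell_1'=0,\qquad H:=\mathbb E\ell_1''=2\int\|D_1'\|^2_{L^2(P^1_\sigma)}\,w(d\sigma)>0.$$
By (19), the uniform law of large numbers applies to $\ell_\theta-\ell_1$ and to $\ell_\theta''$. Thus $\widehat\theta_n\to1$, and Taylor's formula gives
$$\widehat\theta_n-1=-\frac{\mathbb P_n\ell_1'}{H+o_{\mathbb P}(1)}.$$

**Final rates.** If $\beta<\gamma/2$, then $\ell_1'(X)$ is square integrable by (19), and the central limit theorem applies.

If $\beta>\gamma/2$, then $|\nu-\gamma|<1$, so the main terms in (18) diverge. For fixed $\sigma$ and $\xi$, with $y=x+\sigma\xi$,
$$\langle D_1-x,\,D_1'\rangle\sim-\gamma\,\omega(1-\omega)^2|y|^2\sim-c(\sigma)\,|x|^\beta\qquad(|x|\to\infty).$$
Dominated convergence gives $\ell_1'(x)\sim-c|x|^\beta$ with $c>0$. So $\ell_1'(X)$ is centered and bounded above, and its lower tail is asymptotically a power of index $\gamma/\beta\in(1,2)$. The stable central limit theorem concludes the proof. ∎

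## Appendix C. Technical results

**Lemma C.1 (Exponential functional).** Each $\psi$ in Section 2 is the Laplace exponent of a Lévy process with finite variance. Moreover, (1) holds and $\kappa=\mathbb E[1/A]$.

*Proof.* The Gaussian case is immediate. In the Student-$t$ case, $\eta$ is a Brownian motion with drift.

For $a\in(1,2)$, the function $\theta\mapsto\Gamma(\theta+a)/\Gamma(\theta)$ is the Laplace exponent of a Lévy process without positive jumps (Chaumont et al., 2009). Taking $a=2/\alpha$ and multiplying that process by $a$ gives the stable case. The variance is finite because $\psi$ is smooth at $0$.

Bertoin and Yor (2002) prove the following for a Lévy process with no positive jumps and mean $\kappa>0$. If $I=\int_0^\infty e^{-\eta_u}du$, then the law of $1/I$ is determined by its moments, and
$$\mathbb EI^{-j}=\kappa\,\frac{\psi(1)\cdots\psi(j-1)}{(j-1)!},\qquad j\ge1.$$
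This equals $\prod_{i=1}^{j-1}(1+2i/\nu)$ in the Student-$t$ case. It telescopes to $\Gamma(1+2j/\alpha)/j!$ in the stable case. These are the moments of $1/A$. ∎

**Lemma C.2 (Noise and posterior estimates).**

(a) For HT noise, $A$ has a density $g$ with $g(a)\asymp a^{-1-\nu/2}$ on $[1,\infty)$. Moreover, $\mathbb P(1+|\xi|>r)\le C(\sqrt d/r)^\nu$ for all $r>0$.

(b) For HT noise and any $P$, put $m(\sigma,y)=1+\mathbb E[|\xi|\mid X+\sigma\xi=y]$. If $\delta=|y'-y|/\sigma+|\log(\sigma'/\sigma)|\le1/d$, then
$$m(\sigma',y')\ge c\,m(\sigma,y),\qquad|v_P(\sigma',y')-v_P(\sigma,y)|\le Cd\,\delta\,m(\sigma,y).$$

(c) For all three noises, $D_P$ is $C^1$ and regular. Convergence of $P$ in total variation implies locally uniform convergence of $D_P$. If $P$ has compact support, then $\nabla_yD_P$ is bounded, locally uniformly in $\sigma$.

*Proof.* (a) The density $g$ is explicit for Student-$t$ noise. For stable noise it is smooth, positive and unimodal, and has a convergent expansion in the powers $a^{-1-j\alpha/2}$, $j\ge1$ (Sato, 1999). In both cases we get the stated estimate, and also $ag'(a)/g(a)\ge-C$. The tail bound follows by conditioning on $G$ and using $\mathbb E|G|^\nu\le Cd^{\nu/2}$.

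(b) Let $k$ be the density of $\xi$. Then $\nabla\log k(z)=-z\,\mathbb E[1/A\mid\xi=z]$. This conditional mean is largest at $z=0$, where it equals
$$\frac{\mathbb EA^{-d/2-1}}{\mathbb EA^{-d/2}}=\frac{\psi(d/2)}{d/2}\le Cd.$$
Integrating the derivative of $a^{1-d/2}e^{-|z|^2/(2a)}g(a)$ over $(0,\infty)$ gives
$$|z|^2\,\mathbb E[1/A\mid\xi=z]=d-2-2\,\mathbb E\big[Ag'(A)/g(A)\mid\xi=z\big]\le Cd.$$
Hence $|\nabla\log k(z)|+|z\cdot\nabla\log k(z)|\le Cd$.

Put $z=(y-x)/\sigma$ and $z'=(y'-x)/\sigma'$. A translation followed by a dilation shows that $|\log k(z')-\log k(z)|\le Cd\delta$ for every $x$. The density ratio of the two posteriors therefore lies between $e^{-Cd\delta}$ and $e^{Cd\delta}$. Both claims now follow from $1+|z'|\ge c(1+|z|)$ and $|z'-z|\le C\delta(1+|z|)$.

(c) Constants in this part may depend on $d$ and $P$, and locally on $\sigma$. We have
$$y-D_P(\sigma,y)=\frac{\int(y-x)\,k_\sigma(y-x)\,P(dx)}{\int k_\sigma(y-x)\,P(dx)}.$$
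For HT noise, $k(z)\asymp(1+|z|)^{-d-\nu}$. In all three cases, both integrands and their first derivatives are bounded, and the denominator is positive. This proves differentiability and continuity in $P$.

Choose $r_0$ with $\mathbb P(|X|\le r_0)\ge1/2$, and put $r=|y|+r_0$. Since $k_\sigma$ is radially decreasing,
$$|y-D_P(\sigma,y)|\le r+\frac{2\sup_{|z|\ge r}|z|\,k_\sigma(z)}{k_\sigma(re_1)}\le C(1+r),$$
which is linear growth.

Finally, $\nabla_yD_P$ is the posterior covariance of $X$ and $\nabla\log k_\sigma(y-X)$. This is bounded when $X$ is bounded. ∎
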